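\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{On the Private Randomness Needed for\\ AVCs with Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Gaussian Arbitrarily Varying Channel (AVC) with transmit power $P$, jamming power $\Lambda<P$ and noise variance $\sigma^2\ge0$. The jammer knows the code and the message, and there is no common randomness. Haddadpour, Jafari Siavoshani, Bakshi and Jaggi showed that a stochastic encoder with exponentially many codewords per message achieves the capacity $C=\frac12\log(1+P/N)$, where $N=\Lambda+\sigma^2$. We determine how many codewords are needed.

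At each rate $0<R<C$, the best maximum error probability with $K$ equiprobable codewords per message is $(\mu(R)+O(1))/K$ for large block-length $n$ and $K_0\le K\le e^{cn}$. The constants $K_0$ and $c>0$ depend on the rate and the channel, $\mu$ is explicit, and the $O(1)$ term is bounded in terms of $P/\Lambda$ alone. Consequently, as $\delta,\varepsilon\to0$, the least number of codewords per message that gives rate $C-\delta$ and asymptotic error $\varepsilon$ is $(1+o(1))\frac{PN}{2(P+N)^2\delta\varepsilon}$. Capacity is achieved with vanishing error if and only if $K$ tends to infinity, however slowly. When $N>4P^2\Lambda/(P-\Lambda)^2$ and $\varepsilon K$ is large enough, we also find the exact $\varepsilon$-capacity for fixed $K$, in terms of a finite-dimensional packing constant.
\end{abstract}

\section{Introduction}

Alice operates a sensor that reports to Bob over $n$ uses of an additive white Gaussian noise (AWGN) channel of variance $\sigma^2$. A jammer, Harry, wants the report lost. Alice may spend energy $nP$ and Harry may spend $n\Lambda$. Harry owns a copy of the sensor and watches the same events, so he knows both the code and the message. Alice and Bob have no secret key. The one thing Alice can hide is the roll of a $K$-sided die, her \emph{seed}, which selects one of $K$ codewords for the message. Haddadpour \emph{et al.}~\cite{HJBJ} proved that if $P>\Lambda$ she can communicate at any rate below
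\[
C=\tfrac12\log\left(1+\tfrac PN\right),\qquad N=\Lambda+\sigma^2 ,
\]
and that the capacity is zero if $P\le\Lambda$. Their die has exponentially many faces. How many does she need?

We answer this for every $P>\Lambda$ by counting the seeds that Harry can defeat with a single jamming vector. He can choose $m$ of the $K$ codewords, cancel part of their common component, and spend his remaining energy on noise. For large $K$ and a typical message, this defeats all $m$ codewords whenever $m$ is below an explicit threshold $\mu(R)$. He can also push codewords towards those of other messages. Our main task is to build a code that loses at most $h$ further seeds, where $h$ \emph{stays bounded as $R$ approaches $C$}. It follows that, for small $\delta$ and $\varepsilon$, rate $C-\delta$ and error $\varepsilon$ require
\[
\log\frac1\delta+\log\frac1\varepsilon+\log\frac{PN}{2(P+N)^2}+o(1)
\]
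nats of private randomness for the whole block, however long it is, and that this amount suffices.

\subsection{Relationship with prior work}

Hughes and Narayan~\cite{HN} showed that $C$ is the capacity with common randomness. Csisz\'ar and Narayan~\cite{CN} achieved it for $P>\Lambda$ with deterministic codes under the average error criterion. Under the maximum error criterion with $\sigma=0$, deterministic codes are sphere packings, for which only bounds are known~\cite{Bla}. The closest work to ours is~\cite{HJBJ}, whose model we keep. It uses $e^{n\delta_0}$ seeds to obtain error $O(e^{-n\delta_1})$, for small $\delta_0>\delta_1>0$, and gives no lower bound on the number of seeds. Table~\ref{tab} compares these results.

Other related work includes the following.
\begin{itemize}
\item \emph{Reducing randomness.} Ahlswede's elimination technique~\cite{Ahl} needs $O(\log n)$ random bits for discrete AVCs. Sarwate and Gastpar~\cite{SG} reduce the \emph{shared} key for the Gaussian AVC. Guruswami and Smith~\cite{GS} give stochastic codes for binary additive errors. In these schemes the amount of randomness grows with $n$. Dey \emph{et al.}~\cite{DJLS} show that some private randomness is necessary to achieve capacity against a delayed erasing jammer.
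\item \emph{Later results on AVCs.} These treat list decoding~\cite{HK}, colored noise~\cite{PS}, myopic jammers~\cite{ZVJS} and, for discrete alphabets, dispersion~\cite{KK}. We know of no earlier result that determines the trade-off between rate, error and number of seeds in the present model.
\end{itemize}

We borrow several ideas. The converse applies the scale-and-babble attack of Sarwate~\cite{Sar} (see also~\cite{ZVJS}) to several codewords at once. Decoding by first forming a list and then testing its members goes back at least to Csisz\'ar and K\"orner~\cite{CK}, and the case $K=1$ of Theorem~\ref{thm:exact} is a Gaussian counterpart of their result. Lemma~\ref{lem:noise} uses the principle that list-decodability controls random noise~\cite{PSW,KH}. Lemma~\ref{lem:order} uses the smallest-last ordering of graph theory~\cite{MB}. The main new ingredient is an \emph{extended list} that is the same for all but a few seeds of the transmitted message. Gram determinants bound its size and show that it can be ordered so that no message loses more than $h$ seeds to its predecessors.

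\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Randomness} & \textbf{Error criterion} & \textbf{Result for $P>\Lambda$}\\
\hline
Blachman \cite{Bla} & none & zero error & bounds on capacity\\
\hline
Hughes \& Narayan \cite{HN} & shared & maximum & capacity $C$\\
\hline
Csisz\'ar \& Narayan \cite{CN} & none & average & capacity $C$\\
\hline
Haddadpour \emph{et al.} \cite{HJBJ} & private, $e^{n\delta_0}$ seeds & maximum & capacity $C$\\
\hline
This paper & private, $K$ seeds & maximum & capacity $C$ if and only if $K\to\infty$;\\
 & & & error $(\mu(R)+O(1))/K$ for $K_0\le K\le e^{cn}$\\
\hline
\end{tabular}
\caption{Randomness in codes for quadratically constrained AVCs.}
\label{tab}
\end{table}

\section{Notation and Problem Statement}

\subsection{Notation}
Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean norm. For a finite family $U$ of vectors and a subspace $W$, let $g(U\mid W)$ be the determinant of the Gram matrix of the projections of $U$ onto $W^\perp$. We write $g(U)$ when $W=\{0\}$, and the empty determinant is $1$. Fact~\ref{fact:gram} in the appendix lists the properties of $g$ that we use.

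\subsection{Problem Statement}
Throughout, $P>\Lambda>0$ and $\sigma^2\ge0$. The channel output is
\[
Y=x+s+V\in\R^n,\qquad \|x\|^2\le nP,\quad \|s\|^2\le n\Lambda ,
\]
where $V$ has independent $\mathcal N(0,\sigma^2)$ entries. A stochastic code consists of a random codeword $\Psi(i)$ obeying the input constraint for each message $i\in[M]$, and a deterministic Borel decoder $\phi:\R^n\to\{0,\dots,M\}$. Its \emph{maximum error probability} is
\[
\sup_{\|s\|^2\le n\Lambda}\ \max_{i\in[M]}\ e(s,i),\qquad e(s,i)=\Pr[\phi(\Psi(i)+s+V)\ne i].
\]

\begin{definition}
A \emph{$K$-seed code} has codewords $x(i,k)$, $k\in[K]$, not necessarily distinct, and $\Psi(i)=x(i,k)$ for a uniformly random $k$. Let $e_n^*(R,K)$ be the infimum of the maximum error probability over $K$-seed codes with $M\ge e^{nR}$. For $0<\varepsilon<1$ and $0<\delta<C$, put
\begin{align*}
C(K,\varepsilon)&=\sup\{R:\ \textstyle\limsup_n e_n^*(R,K)\le\varepsilon\},\\
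K^*(\delta,\varepsilon)&=\min\{K:\ \textstyle\limsup_n e_n^*(C-\delta,K)\le\varepsilon\}.
\end{align*}
\end{definition}

\section{Main Results}

For $0<R<C$, let $\lambda=e^{2R}$ and $D=P-(\lambda-1)N>0$. Define
\begin{equation}\label{eq:mu}
\mu=\mu(R)=\max_{0\le r\le\sqrt\Lambda}\frac{4Pr^2}{(D+\lambda r^2)^2}
=\begin{cases}
P/(\lambda D)&\text{if }D\le\lambda\Lambda,\\
4P\Lambda/(D+\lambda\Lambda)^2&\text{otherwise.}
\end{cases}
\end{equation}
At $R=C-\delta$ we have $D=(P+N)(1-e^{-2\delta})$. Hence, as $\delta\to0$,
\begin{equation}\label{eq:muasym}
\mu(C-\delta)=\frac{PN}{2(P+N)^2\,\delta}+O(1).
\end{equation}
Define also
\[
h=2+\left\lfloor\frac{2\log(3+3P/N)}{\log(P/\Lambda)}\right\rfloor .
\]
This integer does not depend on $R$. Since $N\ge\Lambda$, it is bounded in terms of $P/\Lambda$. For example, $h\le4$ if $P\ge11\Lambda$.

\begin{theorem}\label{thm:main}
Let $P>\Lambda>0$, $\sigma^2\ge0$ and $0<R<C$. There are $c>0$ and $K_0$, depending only on these parameters, such that for all sufficiently large $n$,
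\begin{align}
K\,e_n^*(R,K)&\le\lfloor\mu(R)\rfloor+h+e^{-cn} &&\text{for all }1\le K\le e^{cn},\label{eq:ach}\\
K\,e_n^*(R,K)&\ge\lceil\mu(R)\rceil-1-o(1) &&\text{for all }K\ge K_0.\label{eq:conv}
\end{align}
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $K$.
\end{theorem}

\begin{corollary}\label{cor:seeds}
For fixed $P>\Lambda$ and $\sigma^2\ge0$, as $\delta$ and $\varepsilon$ tend to zero at any relative speed,
\[
K^*(\delta,\varepsilon)=(1+o(1))\,\frac{PN}{2(P+N)^2}\cdot\frac1{\delta\varepsilon}.
\]
The same holds if the $K$ codewords of each message may have arbitrary probabilities.
\end{corollary}

\begin{corollary}\label{cor:iff}
Let $P>\Lambda$, let $K_n$ be positive integers, and let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(n)$. Every rate $R\in(0,C)$ satisfies $e_n^*(R,K_n)\le\varepsilon_n$ for all large $n$ if and only if $K_n\varepsilon_n\to\infty$. In particular, all rates below $C$ are achievable with vanishing maximum error if and only if $K_n\to\infty$.
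\end{corollary}

Corollary~\ref{cor:iff} contains the achievability part of \cite[Theorem~1]{HJBJ}.

In two ranges of parameters we can remove the term $h$. To cover fixed $K$ as well, define for $1\le m\le K$
\begin{equation}\label{eq:beta}
\beta(K,m)=\min_{\substack{a_1,\dots,a_K\in\R^K\\ \|a_k\|=1}}\ \max_{\substack{A\subseteq[K]\\ |A|=m}}\ \dist\big(0,\conv\{a_k:k\in A\}\big)^2 .
\end{equation}
This constant depends on neither $n$ nor the channel. It is nonincreasing in $m$, and orthonormal vectors give $\beta(K,m)\le1/m$. Lemma~\ref{lem:cap} shows that $m\beta(K,m)\to1$ as $K/m\to\infty$.

\begin{theorem}\label{thm:exact}
Let $P>\Lambda$ and $0<R<C$. Assume that either
\begin{itemize}
\item[(i)] $P>2\Lambda$ and $R<\frac12\log\frac{P^2}{4\Lambda(P-\Lambda)}$, or
\item[(ii)] $N>\frac{4P^2\Lambda}{(P-\Lambda)^2}$ and $R>R_0$, for a suitable $R_0=R_0(P,\Lambda,\sigma^2)<C$.
\end{itemize}
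If $\mu(R)$ is not an integer, $K_n\to\infty$ and $\log K_n=o(n)$, then
\[
\lim_{n\to\infty} K_n\,e_n^*(R,K_n)=\lfloor\mu(R)\rfloor .
\]
If $K$ is fixed and $\mu(R)\beta(K,m)\ne1$ for all $m\in[K]$, then
\[
\lim_{n\to\infty} K\,e_n^*(R,K)=\big|\{m\in[K]:\ \mu(R)\beta(K,m)>1\}\big| .
\]
\end{theorem}

\begin{corollary}\label{cor:cap}
Let $P>\Lambda$ and $N>4P^2\Lambda/(P-\Lambda)^2$. If $0<\varepsilon<1$ and $\varepsilon K$ exceeds a constant depending only on $P,\Lambda,\sigma^2$, then
\[
C(K,\varepsilon)=\frac12\log\frac{P+N+\sqrt{(P+N)^2-4PN\,\beta(K,\lfloor\varepsilon K\rfloor+1)}}{2N}.
\]
\end{corollary}

\begin{remark}
The term $h$ cannot be dropped from \eqref{eq:ach} in general. Take $\sigma=0$, $\Lambda<P<2\Lambda$ and $R$ small, so that $\mu=4P\Lambda/(P+\Lambda)^2<1$. Two of the codewords $x(i,1)$ are at squared distance at most $2nPM/(M-1)$, which is less than $4n\Lambda$ for large $n$. The jammer can move either one to their midpoint, so $Ke_n^*(R,K)\ge1$. We do not claim that our value of $h$ is optimal, or that our codes are computationally efficient.
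\end{remark}

\section{Proof of Main Results}

From now on all vectors are divided by $\sqrt n$. Thus $\|x\|^2\le P$, $\|s\|^2\le\Lambda$ and $V\sim\mathcal N(0,\frac{\sigma^2}nI)$. We first describe a construction that serves both theorems.

\emph{Constants.} The construction takes positive integers $m,\ell$ and a number $\beta\in[0,1]$ with $\beta\mu<1$. By \eqref{eq:mu}, this inequality says that
\[
P-2r\sqrt{P\beta}+\lambda r^2>(\lambda-1)N\qquad\text{for all }0\le r\le\sqrt\Lambda .
\]
The definition of $h$ gives $(P/\Lambda)^{(h-1)/2}>3\lambda$. Take $\lambda_2>\lambda_1>\lambda$ close to $\lambda$, take $\Lambda_1\in(\Lambda,P)$ close to $\Lambda$, and take $\tau,\eta>0$ small. Put $\beta_1=\min\{1,\beta+\sqrt\eta\}$. By continuity and compactness we then have
\begin{gather}
P-2r\sqrt{P\beta_1}+\lambda_2r^2>(\lambda_2-1)(N+2\tau^2)\qquad\text{for all }0\le r\le\sqrt{\Lambda_1},\label{eq:c1}\\
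(P/\Lambda_1)^{(h-1)/2}>3\lambda,\qquad h\sqrt\eta\le\tfrac1{10},\qquad(1-\eta)\lambda\ge1.\label{eq:c2}
\end{gather}
Let $b=\sqrt P+\sqrt{N+\tau^2}$ and choose a positive integer $t_0$ with
\begin{equation}\label{eq:t0}
(\lambda_1/\lambda)^{t_0}>1+(b+1)^2/\tau^2 .
\end{equation}
Finally, set
\begin{gather*}
\gamma=\frac{\lambda^{-t_0}}3,\qquad q=\left\lceil\frac{4(b+1)^2}{P\gamma}\right\rceil,\qquad p=2(h+1)t_0+2\ell,\qquad T=p+t_0(q+\ell+2),\\
\alpha=\min\left\{1,\ \frac\tau2\log\frac{\lambda_2}{\lambda_1},\ (\sqrt{\Lambda_1}-\sqrt\Lambda)\sqrt{\frac\gamma p}\right\}.
\end{gather*}
These constants depend only on the channel, $R$, $m$, $\ell$ and $\beta$.

\emph{Codebook.} Random coding enters only through the following lemma, which is proved in the appendix.

\begin{lemma}[Codebook Existence]\label{lem:code}
Let $M=\lceil e^{nR}\rceil$. For all large $n$ and all $K\le e^{n\eta/(4T)}$, there are unit vectors $u(i,k)\in\R^n$, $(i,k)\in[M]\times[K]$, with the following property. If a set $J$ of at most $T$ index pairs involves exactly $t\ge1$ messages, then
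\begin{equation}\label{eq:vol}
g(J)\ge(1-\eta)\lambda^{1-t}\ge\lambda^{-t}.
\end{equation}
\end{lemma}

Here we identify $J$ with the family $(u(i,k))_{(i,k)\in J}$. We write $E_J$ for its span and $\Pi_J$ for the orthogonal projection onto $E_J$. Applying \eqref{eq:vol} to two vectors of one message gives
\begin{equation}\label{eq:orth}
|\langle u(i,k),u(i,k')\rangle|\le\sqrt\eta\qquad(k\ne k').
\end{equation}
By Fact~\ref{fact:gram}(d), if $|J|\le T$ and $J$ involves at most $t_0$ messages, then
\begin{equation}\label{eq:eig}
\text{every eigenvalue of the Gram matrix of $J$ is at least }\gamma .
\end{equation}

A \emph{block} of message $i$ is a set $J\subseteq\{i\}\times[K]$ with $|J|\le\ell$. Our codewords will have the following property.
\begin{itemize}
\item[(P)] Each $x(i,k)$ has norm $\sqrt P$ and lies in the span of a block of $i$. The codewords of any $m$ distinct seeds of $i$ lie in the span of a single block of $i$, and have a convex combination of squared norm at most $P\beta_1$.
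\end{itemize}
For Theorem~\ref{thm:main} we take
\begin{equation}\label{eq:codeA}
m=\ell=\lfloor\mu\rfloor+1,\qquad\beta=1/m,\qquad x(i,k)=\sqrt P\,u(i,k).
\end{equation}
Property (P) then follows from \eqref{eq:orth}, with the average as the convex combination.

\emph{Extended lists.} For $\nu>1$ and $y\in\R^n$, define
\[
\cL_\nu(y)=\big\{i:\ \|y\|^2+\tau^2\ge\nu\big(\dist(y,E_J)^2+\tau^2\big)\text{ for some block $J$ of $i$}\big\}.
\]
Given also a radius $\rho$, call two points $y,y'$ of norm at most $\rho$ \emph{adjacent} if
\[
y-y'=\sqrt P\,\big(u(i,k)-u(i,k')\big)\quad\text{for some }i\in\cL_\nu(y)\cap\cL_\nu(y')\text{ and }k,k'\in[K].
\]
For the code \eqref{eq:codeA}, this says that $y'$ is what the decoder would have received if message $i$ had been sent with seed $k'$ in place of $k$. Let $\cS_{\nu,\rho}(y)$ be the union of $\cL_\nu(y')$ over all $y'$ in the connected component of $y$. It is empty if $\|y\|>\rho$. Write
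\[
\cS(y)=\cS_{\lambda_2,b}(y),\qquad\cS^+(y)=\cS_{\lambda_1,b+1}(y).
\]
Both are Borel functions of $y$, since there are countably many possible sequences of steps. The decoder uses $\cS$, while $\cS^+$ is needed only in the analysis. For any set $\cS$ of messages, define the seminorm
\[
\|z\|_{\cS}=\max\{\|\Pi_Jz\|:\ J\subseteq\cS\times[K],\ |J|\le p\}\le\|z\| .
\]

\subsection{Achievability proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:list}--\ref{lem:good} hold for any codewords with property (P).

\begin{lemma}[Extended Lists Are Short]\label{lem:list}
For every $y$ we have $|\cS^+(y)|<t_0$. Moreover, $\cS(y)\subseteq\cS^+(y+d)$ whenever $\|d\|\le\alpha$. In particular, $|\cS(y)|<t_0$.
\end{lemma}
\begin{proof}
For any subspace $E$, including $\{0\}$, the function $y\mapsto\log(\dist(y,E)^2+\tau^2)$ is $(1/\tau)$-Lipschitz. Since $2\alpha/\tau\le\log(\lambda_2/\lambda_1)$, we get $\cL_{\lambda_2}(y')\subseteq\cL_{\lambda_1}(y'+d)$ for all $y'$. As $\alpha\le1$, translation by $d$ therefore maps paths for $(\lambda_2,b)$ to paths for $(\lambda_1,b+1)$. This proves the inclusion.

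Now suppose that $|\cS^+(y)|\ge t_0$, so in particular $\|y\|\le b+1$. We choose distinct messages $i_1,\dots,i_{t_0}$ as follows. Given $i_1,\dots,i_{a-1}$, follow a path from $y$ to a point whose list $\cL_{\lambda_1}$ contains some other message. Stop at the first such point $y_a$, which may be $y$ itself, and call the new message $i_a$. Let $B_a$ be a block of $i_a$ that witnesses $i_a\in\cL_{\lambda_1}(y_a)$.

Each step of this path uses a message listed at its starting point, hence one of $i_1,\dots,i_{a-1}$. So for each point $y'$ on the path, $(y'-y)/\sqrt P$ is an integer combination of the vectors $u(i,k)$ of these messages. We claim that at most $q$ coefficients are nonzero. If this holds at one point, then at the next point at most $q+2\le T$ coefficients are nonzero. By \eqref{eq:eig}, their squares sum to at most $\|y'-y\|^2/(P\gamma)\le q$. They are integers, so the claim follows by induction.

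Let $J$ be the union of the blocks $B_a$ and the supports of the combinations for $y_a-y$. Then $|J|\le t_0(q+\ell)\le T$. Let $J_a$ be the part of $J$ that belongs to $i_a$. Embed $\R^n$ in $\R^{n+1}$, and put $\tilde y=(y,\tau)$ and $\tilde y_a=(y_a,\tau)$. The space $W_a=\spn(\tilde y,J_1,\dots,J_{a-1})$ contains $\tilde y_a$. By Fact~\ref{fact:gram}(b,c),
\[
g(J_a\mid W_a)\le g(B_a\mid W_a)\le\frac{\dist(y_a,E_{B_a})^2+\tau^2}{\|y_a\|^2+\tau^2}\le\frac1{\lambda_1}.
\]
We expand $g(J\cup\{\tilde y\})$ in two ways, with $\tilde y$ last and with $\tilde y$ first:
\[
\tau^2\lambda^{-t_0}\le g(J)\dist(\tilde y,E_J)^2=\|\tilde y\|^2\prod_{a=1}^{t_0}g(J_a\mid W_a)\le\big((b+1)^2+\tau^2\big)\lambda_1^{-t_0}.
\]
This contradicts \eqref{eq:t0}.
\end{proof}

The total disturbance $s+V$ can have power about $N$, which may exceed $P$. The next lemma shows that $V$ is negligible in the seminorm of the extended list, even though that list depends on $V$.

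\begin{lemma}[Removing the Gaussian Noise]\label{lem:noise}
There is $c_1>0$, depending only on the constants above, such that the following holds for large $n$. Fix $i$ and $s$ with $\|s\|^2\le\Lambda$, and put $Z=s+V$ and $Y_k=x(i,k)+Z$. With probability at least $1-K^2e^{-c_1n}$,
\begin{equation}\label{eq:event}
\|Z\|^2\le N+\tau^2,\qquad\|Z\|_{\{i\}}^2\le\Lambda_1,\qquad\|Z\|_{\cS(Y_k)}^2\le\Lambda_1\ \text{ for all }k\in[K].
\end{equation}
\end{lemma}
\begin{proof}
The case $\sigma=0$ is immediate, so let $\sigma>0$. The first inequality fails only if $\langle s,V\rangle>\tau^2/4$ or $\|V\|^2>\sigma^2+\tau^2/2$. By the Chernoff bound, both events have exponentially small probability, uniformly in $s$.

Put $\zeta=e^{-n\alpha^2/(2\sigma^2)}$. If $u$ is a unit vector and $\langle v,u\rangle>\alpha$, then $\|v-\alpha u\|^2\le\|v\|^2-\alpha^2$. The density of $V$ at $v$ is then at most $\zeta$ times its density at $v-\alpha u$. By Lemma~\ref{lem:list}, $j\in\cS(y)$ implies $j\in\cS^+(y-\alpha u)$. The change of variables $v\mapsto v-\alpha u$ thus gives
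\[
\Pr\big[j\in\cS(Y_k),\ \langle V,u\rangle>\alpha\big]\le\zeta\,\Pr\big[j\in\cS^+(Y_k)\big].
\]
Take $u=\pm u(j,k')$ and sum over $j$, $k$, $k'$ and the sign. Since $\sum_j\Pr[j\in\cS^+(Y_k)]=\Ex|\cS^+(Y_k)|<t_0$, the total is at most $2K^2t_0\zeta$. Also, $\Pr[|\langle V,u(i,k')\rangle|>\alpha]\le2\zeta$ for each $k'$.

Hence, outside an event of probability $2K^2(t_0+1)\zeta$, we have $|\langle V,u(j,k')\rangle|\le\alpha$ for all $k'$ and all $j\in\{i\}\cup\bigcup_k\cS(Y_k)$. For any $J$ that appears in the seminorms of \eqref{eq:event}, property \eqref{eq:eig} then gives $\|\Pi_JV\|^2\le p\alpha^2/\gamma$. Therefore $\|\Pi_JZ\|\le\sqrt\Lambda+\alpha\sqrt{p/\gamma}\le\sqrt{\Lambda_1}$.
\end{proof}

\begin{lemma}[Good Seeds]\label{lem:good}
Suppose that $\|z\|^2\le N+\tau^2$ and $\|z\|_{\{i\}}^2\le\Lambda_1$. Call a seed $k$ \emph{good} if
\[
i\in\cL_{\lambda_2}(x(i,k)+z)\qquad\text{and}\qquad\langle x(i,k),z\rangle\ge-\sqrt{P\Lambda_1\beta_1}.
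\]
Then at most $m-1$ seeds are not good.
\end{lemma}
\begin{proof}
Take any $m$ distinct seeds. Let $J$ be the block and $\bar x$ the convex combination given by (P). Put $r=\|\Pi_Jz\|\le\sqrt{\Lambda_1}$. Since $\langle\bar x,z\rangle\ge-r\sqrt{P\beta_1}$, one of these seeds satisfies $\langle x(i,k),z\rangle\ge-r\sqrt{P\beta_1}$. For $y=x(i,k)+z$ we have $\dist(y,E_J)^2=\|z\|^2-r^2$, and so
\[
\|y\|^2+\tau^2-\lambda_2\big(\dist(y,E_J)^2+\tau^2\big)\ge P-2r\sqrt{P\beta_1}+\lambda_2r^2-(\lambda_2-1)(\|z\|^2+\tau^2).
\]
The right side is positive by \eqref{eq:c1}. Thus every set of $m$ seeds contains a good one.
\end{proof}

We now specialize to the code \eqref{eq:codeA}. The bound $t_0$ grows as $R\to C$, so we cannot afford to lose a seed to each member of the extended list. The following lemma avoids this loss.

\begin{lemma}[Ordering a List]\label{lem:order}
Every set $\cS$ of fewer than $t_0$ messages has a linear order with the following property. For each $i\in\cS$ and each $z\in\R^n$, at most $h$ seeds $k$ satisfy
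\begin{equation}\label{eq:rival}
\|z+x(i,k)-x(j,k')\|_{\cS}^2\le\Lambda_1
\end{equation}
for some $j$ preceding $i$ and some $k'\in[K]$.
\end{lemma}
\begin{proof}
We build the order from the end. It suffices to show that each nonempty $\cS'\subseteq\cS$ has a member $i$ for which the property holds with $j$ ranging over all of $\cS'\setminus\{i\}$.

Suppose that some $\cS'$, of size $t$, has no such member. Then each $i\in\cS'$ has a vector $z_i$ and a set $A_i$ of $h+1$ pairs $(i,k)$, each with a \emph{rival} $(j,k')$, $j\in\cS'\setminus\{i\}$, that satisfies \eqref{eq:rival} at $z=z_i$. Fix one rival for each pair, and let $J$ consist of all these pairs and their rivals. Then $|J|\le2(h+1)t\le p$.

Under a uniformly random order of $\cS'$, the message of a given rival precedes $i$ with probability $1/2$. Let $B_i\subseteq A_i$ be the set of pairs for which this happens. We can therefore fix an order with
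\begin{equation}\label{eq:half}
\sum_{i\in\cS'}|B_i|\ge(h+1)t/2 .
\end{equation}
Let $W_i$ be the span of the members of $J$ whose messages precede $i$. We claim that
\begin{equation}\label{eq:shrink}
g(B_i\mid W_i)\le3(\Lambda_1/P)^{|B_i|-1}.
\end{equation}
This is clear if $a=|B_i|\le1$, so let $a\ge2$. Let $Q$ be the orthogonal projection onto $E_J\cap W_i^\perp$, and put $w_k=Qu(i,k)$ for $(i,k)\in B_i$. The Gram determinant of these vectors is $g(B_i\mid W_i)$. Since $Q$ annihilates their rivals and $|J|\le p$, inequality \eqref{eq:rival} gives $\|Qz_i+\sqrt Pw_k\|^2\le\Lambda_1$. Their mean $\bar w$ minimizes the sum of squared distances, so
\[
\sum_k\|w_k-\bar w\|^2\le a\Lambda_1/P .
\]
By \eqref{eq:orth} and \eqref{eq:c2}, we also have $a\|\bar w\|^2\le1+h\sqrt\eta\le1.1$.

Multiply the matrix with columns $w_k$ on the right by an orthogonal matrix whose first column has all entries $a^{-1/2}$. The Gram determinant is unchanged. The first column becomes $\sqrt a\,\bar w$, and the squared norms of the others sum to $\sum_k\|w_k-\bar w\|^2$. Hadamard's inequality and the AM--GM inequality give
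\[
g(B_i\mid W_i)\le1.1\left(\frac a{a-1}\cdot\frac{\Lambda_1}P\right)^{a-1}\le3\left(\frac{\Lambda_1}P\right)^{a-1},
\]
which proves \eqref{eq:shrink}. Now Fact~\ref{fact:gram}(a,b), \eqref{eq:shrink}, \eqref{eq:half} and \eqref{eq:c2} yield
\[
g(J)\le\prod_{i\in\cS'}g(B_i\mid W_i)\le\Big(3(\Lambda_1/P)^{(h-1)/2}\Big)^t<\lambda^{-t}.
\]
This contradicts \eqref{eq:vol}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ach}]
Fix in advance one order from Lemma~\ref{lem:order} for each set of fewer than $t_0$ messages. On receiving $y$, the decoder calls $j\in\cS(y)$ a \emph{candidate} if
\begin{equation}\label{eq:cand}
\|y-x(j,k')\|_{\cS(y)}^2\le\Lambda_1
\end{equation}
for some $k'$. It outputs the first candidate in the order of $\cS(y)$, or $0$ if there is none.

Fix $i$ and $s$, and use the same noise $V$ for all seeds, as in Lemma~\ref{lem:noise}. Then
\[
K\,e(s,i)=\Ex\big|\{k:\ \phi(Y_k)\ne i\}\big| .
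\]
Suppose that \eqref{eq:event} holds. Every $Y_k$ then has norm at most $b$, and Lemma~\ref{lem:good} applies with $z=Z$. The outputs $Y_k$ of the good seeds are pairwise adjacent. They therefore have the \emph{same} extended list $\cS$, which contains $i$. By \eqref{eq:event}, $i$ is a candidate at each of them.

A good seed can thus be decoded wrongly only if \eqref{eq:rival} holds at $z=Z$ for some $j$ preceding $i$ in $\cS$. By Lemma~\ref{lem:order}, this happens for at most $h$ seeds. Adding the seeds that are not good, and the event that \eqref{eq:event} fails, we obtain
\[
K\,e(s,i)\le(m-1)+h+K^3e^{-c_1n}.
\]
Since $m-1=\lfloor\mu\rfloor$, this proves \eqref{eq:ach} with $c=\min\{\eta/(4T),c_1/4\}$.
\end{proof}

\subsection{Converse proof of Theorem~\ref{thm:main}}

We state the attack in a form that also covers unequal codeword probabilities.

\begin{lemma}[Jamming $m$ Codewords at Once]\label{lem:attack}
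Let $0<R<C$, $1\le m\le K_0$ and $\mu(R)\beta(K_0,m)>1$. Consider a stochastic code with $M\ge e^{nR}$. Suppose that each message $i$ has codewords $x(i,1),\dots,x(i,K_0)$, with repetitions allowed, such that the law of $\Psi(i)$ is at least $\theta$ times the sum of the unit point masses at these codewords. Then the maximum error probability is at least $\theta m(1-o(1))$, where $o(1)$ depends on neither the code nor $\theta$.
\end{lemma}
\begin{proof}
Write $\beta=\beta(K_0,m)$. By \eqref{eq:mu} and continuity, some $r\in(0,\sqrt\Lambda)$ satisfies $D+\lambda r^2<2r\sqrt{P\beta}$. Equivalently, $P-2r\sqrt{P\beta}+r^2<(\lambda-1)(N-r^2)$. Choose $P'$ and $\Lambda'\in(0,\Lambda-r^2)$ with
\begin{equation}\label{eq:above}
P-2r\sqrt{P\beta}+r^2<P'<(\lambda-1)(\Lambda'+\sigma^2).
\end{equation}

Fix $i$. Append one coordinate to each $x(i,k)$ to obtain $\hat x_k\in\R^{n+1}$ of norm exactly $\sqrt P$. By \eqref{eq:beta}, the convex hull of some $m$ of these vectors is at distance at least $\sqrt{P\beta}>0$ from the origin. Relabel them as $k=1,\dots,m$. The unit vector $v$ pointing to the nearest point of this hull satisfies $\langle\hat x_k,v\rangle\ge\sqrt{P\beta}$ for $k\le m$. Let $w_i$ be the projection of $-rv$ onto $\R^n$. Then
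\[
\|w_i\|\le r,\qquad\|x(i,k)+w_i\|^2\le\|\hat x_k-rv\|^2\le P'\quad(k\le m).
\]

Consider the jamming vector $w_i+G$, where $G\sim\mathcal N(0,\frac{\Lambda'}nI)$ is independent of $V$. For each $k\le m$, the points $x(i,k)+w_i$, $i\in[M]$, form a deterministic code of power $P'$ for an AWGN channel of variance $\Lambda'+\sigma^2$. By \eqref{eq:above}, $R$ exceeds the capacity of that channel. Put
\[
f_i(s)=\sum_{k=1}^m\Pr[\phi(x(i,k)+s+V)\ne i]\le m .
\]
The strong converse (Fact~\ref{fact:strong}) gives $\frac1M\sum_i\Ex f_i(w_i+G)\ge m(1-o(1))$. Since $r^2+\Lambda'<\Lambda$, Chebyshev's inequality gives $\Pr[\|w_i+G\|^2>\Lambda]=o(1)$, uniformly in $w_i$. Hence some $i$ and some $s$ with $\|s\|^2\le\Lambda$ satisfy $f_i(s)\ge m(1-o(1))$. Finally, $e(s,i)\ge\theta f_i(s)$.
\end{proof}

For fixed $m$, the next lemma is the Plotkin-type bound for multiple packings of spherical caps~\cite{BF,ABP}. Corollary~\ref{cor:seeds} needs it uniformly in $m$, so we give a proof in the appendix.

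\begin{lemma}\label{lem:cap}
For every $\xi\in(0,1)$ there is an integer $L$ such that $\beta(K,m)\ge(1-\xi)/m$ for all $m\ge1$ and $K\ge Lm$.
\end{lemma}

\begin{proof}[Proof of \eqref{eq:conv}]
Let $m=\lceil\mu\rceil-1<\mu$. There is nothing to prove if $m=0$. Otherwise Lemma~\ref{lem:cap} gives $K_0$ with $\mu\beta(K_0,m)>1$. For $K\ge K_0$, apply Lemma~\ref{lem:attack} to the first $K_0$ seeds, with $\theta=1/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The two lower bounds follow from \eqref{eq:conv} and from Lemma~\ref{lem:attack} with $K_0=K$. For the upper bounds we use two codes.
\begin{itemize}
\item For growing $K_n$, we use the code \eqref{eq:codeA}.
\item For fixed $K$, let $m$ be the least index with $\mu\beta(K,m)<1$. If there is none, the claimed limit is $K$ and the upper bound is trivial. Otherwise take $\ell=K$ and $\beta=\beta(K,m)$. By \eqref{eq:vol}, the space $E_{\{i\}\times[K]}$ has dimension $K$. Place in it an isometric copy of a minimizer of \eqref{eq:beta}, and scale it by $\sqrt P$ to get the codewords of $i$.
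\end{itemize}
Both codes satisfy (P) and have $\beta\mu<1$. It suffices to give a decoder with $Ke(s,i)\le m-1+o(1)$, uniformly in $s$ and $i$.

Let $\vartheta=\frac12\arcsin(\lambda^{-1/2})\in(0,\pi/4)$ and $\psi=\arcsin\sqrt\beta$. We first check that
\begin{equation}\label{eq:cone}
\sqrt\Lambda\,\cos\big(\max\{\vartheta-\psi,0\}\big)<\sqrt P\,\sin\vartheta .
\end{equation}
Under (i), we have $4\sin^2\vartheta\,(1-\sin^2\vartheta)=1/\lambda>4\frac\Lambda P(1-\frac\Lambda P)$. Both $\sin^2\vartheta$ and $\Lambda/P$ are below $1/2$, so $\sin^2\vartheta>\Lambda/P$, which implies \eqref{eq:cone}.

For (ii), consider first $R=C$ and $\beta=0$. There \eqref{eq:cone} reads $\tan\vartheta>\sqrt{\Lambda/P}$. This is equivalent to $\sin^22\vartheta=\frac N{P+N}>\frac{4P\Lambda}{(P+\Lambda)^2}$, which is the assumed bound on $N$. Since $\beta<1/\mu(R)$ and $\mu(R)\to\infty$ as $R\to C$, continuity gives an $R_0<C$, depending only on the channel, above which \eqref{eq:cone} holds.

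Put $\vartheta_1=\frac12\arcsin\sqrt{(1-\eta)/\lambda}$ and $\psi_1=\arcsin\sqrt{\beta_1}$. When choosing the constants, take $\Lambda_1-\Lambda$ and $\eta$ so small that \eqref{eq:cone} also holds for $\Lambda_1,\vartheta_1,\psi_1$. The decoder \emph{accepts} $j\in\cS(y)$ if one of its codewords $x=x(j,k')$ satisfies both \eqref{eq:cand} and
\[
\langle x,y-x\rangle\ge-\sqrt{P\Lambda_1\beta_1}.
\]
On the event \eqref{eq:event}, the transmitted message is accepted for every good seed. It remains to show that two messages are never accepted together. Outputting the accepted message then gives $Ke(s,i)\le m-1+K^3e^{-c_1n}$, by Lemmas~\ref{lem:noise} and~\ref{lem:good}.

Suppose that two messages are accepted, through codewords $x\in E_J$ and $x'\in E_{J'}$, where $J$ and $J'$ are blocks. By Fact~\ref{fact:gram} and \eqref{eq:vol},
\[
\sin^2\angle(x,x')\ge\frac{\dist(x,E_{J'})^2}P\ge g(J'\mid E_J)\ge g(J\cup J')\ge\frac{1-\eta}\lambda .
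\]
Hence $\angle(x,x')\ge2\vartheta_1$. Let $y'=\Pi_{J\cup J'}y$, and write $y'-x=-ax/\sqrt P+w$ with $w\perp x$. Since $|J\cup J'|\le p$, acceptance gives $a^2+\|w\|^2\le\Lambda_1$ and $a\le\sqrt{\Lambda_1}\sin\psi_1$. Write $a=\sqrt{\Lambda_1}\sin\chi$ with $-\pi/2\le\chi\le\psi_1$. Then
\[
a\sin\vartheta_1+\|w\|\cos\vartheta_1\le\sqrt{\Lambda_1}\cos(\vartheta_1-\chi)\le\sqrt{\Lambda_1}\cos\big(\max\{\vartheta_1-\psi_1,0\}\big)<\sqrt P\sin\vartheta_1 .
\]
Thus $\|w\|<(\sqrt P-a)\tan\vartheta_1$, which means that $y'\ne0$ and $\angle(y',x)<\vartheta_1$. In the same way $\angle(y',x')<\vartheta_1$. This contradicts the triangle inequality for angles.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:seeds}]
Let $\mu=\mu(C-\delta)$. By \eqref{eq:ach}, $K^*(\delta,\varepsilon)\le\lceil(\mu+h)/\varepsilon\rceil$.

For the lower bound, fix $\xi\in(0,1)$ and put
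\[
K=\lfloor(1-\xi)^3\mu/\varepsilon\rfloor,\qquad\theta=(1-\xi)/K,\qquad K_0=\lceil\xi K/2\rceil,\qquad m=\lceil(1-\xi)\mu\rceil-1 .
\]
Consider any encoder with at most $K$ codewords per message. The codewords of probability at least $\theta$ have total probability at least $\xi$. List each such codeword $\lfloor w/\theta\rfloor\ge w/(2\theta)$ times, where $w$ is its probability. This produces at least $K_0$ entries, as Lemma~\ref{lem:attack} requires.

As $\delta,\varepsilon\to0$, both $m$ and $K_0/m$ tend to infinity. So Lemma~\ref{lem:cap} eventually gives $\beta(K_0,m)\ge(1-\xi)/m>1/\mu$. By Lemma~\ref{lem:attack}, the lower limit of the error as $n\to\infty$ is then at least
\[
\theta m\ge\varepsilon\,\frac{(1-\xi)\mu-1}{(1-\xi)^2\mu},
\]
which exceeds $\varepsilon$ for small $\delta$. Hence more than $K$ codewords are needed. Since $\xi$ is arbitrary, \eqref{eq:muasym} completes the proof.
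\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Suppose that $K_n\varepsilon_n\to\infty$, and let $K_n'=\min\{K_n,\lceil\varepsilon_n^{-2}\rceil\}=e^{o(n)}$. Reducing the seed modulo $K_n'$ gives each residue probability at most $2/K_n'$. By \eqref{eq:ach}, $e_n^*(R,K_n)\le2(\mu+h+1)/K_n'=o(\varepsilon_n)$.

Conversely, suppose that $K_n\varepsilon_n\le B$ along a subsequence, for some $B>0$. Choose $R<C$ with $\lceil\mu(R)\rceil-1>B$, and take $n$ large in the subsequence. If $K_n\ge K_0$, then \eqref{eq:conv} gives $e_n^*(R,K_n)>B/K_n\ge\varepsilon_n$. If $K_n<K_0$, then repeating each codeword $K_0$ times gives $e_n^*(R,K_n)\ge e_n^*(R,K_nK_0)>B/K_0^2>\varepsilon_n$.

For the last assertion, take $\varepsilon_n=\max\{K_n^{-1/2},1/n\}$ if $K_n\to\infty$. If $K_n$ has a bounded subsequence, the same repetition argument keeps the error bounded away from zero along it.
\end{proof}

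\begin{proof}[Proof of Corollary~\ref{cor:cap}]
Let $m=\lfloor\varepsilon K\rfloor+1\le K$ and $\beta=\beta(K,m)\le1/m$. On some interval $(R_1,C)$ with $R_1\ge R_0$, the function $1/\mu(R)=\lambda(P+N-\lambda N)/P$ decreases strictly to zero. The claimed value $R^*$ corresponds to the larger root of $\lambda(P+N-\lambda N)=P\beta$. It lies in $(R_1,C]$ when $m$ is large.

For $R_1<R<R^*$ we have $\mu\beta<1$. Apart from finitely many such $R$, Theorem~\ref{thm:exact} gives limiting error at most $(m-1)/K\le\varepsilon$. For $R^*<R<C$ we have $\mu\beta>1$, and Lemma~\ref{lem:attack} gives $\liminf_n e_n^*(R,K)\ge m/K>\varepsilon$. For $R>C$ the error tends to one, by the Gaussian jamming argument of Lemma~\ref{lem:attack} applied to all $K$ seeds with $w_i=0$. As $e_n^*$ is nondecreasing in $R$, we conclude that $C(K,\varepsilon)=R^*$.
\end{proof}

\appendix

\begin{fact}\label{fact:gram}
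Let $U,U'$ be finite families of vectors and let $W$ be a subspace.
\begin{itemize}
\item[(a)] $g(U\cup U'\mid W)=g(U\mid W)\,g(U'\mid W+\spn U)$, where the union is disjoint.
\item[(b)] $g(U\mid W)$ does not increase when $W$ is enlarged or a unit vector is added to $U$.
\item[(c)] If $U$ consists of unit vectors and $0\ne w\in W$, then $g(U\mid W)\le\dist(w,\spn U)^2/\|w\|^2$.
\item[(d)] If $U$ consists of unit vectors, every eigenvalue of its Gram matrix is at least $g(U)/3$.
\end{itemize}
\end{fact}
\begin{proof}
By Gram--Schmidt orthogonalization, $g(U\mid W)$ is the product of the squared distances from each vector to the span of $W$ and the earlier vectors, in any order. This gives (a) and (b). For (c), these two parts give
\[
g(U\mid W)\le g(U\mid\R w)=g(U)\dist(w,\spn U)^2/\|w\|^2,
\]
and $g(U)\le1$. Part (d) is trivial for one vector. If $a=|U|\ge2$, the trace is $a$, so any $a-1$ eigenvalues have product at most $(a/(a-1))^{a-1}<3$.
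\end{proof}

\begin{fact}[Strong converse for the AWGN channel \cite{Sha,PPV}]\label{fact:strong}
Let $P',N'>0$ and $R>\frac12\log(1+P'/N')$. Consider deterministic codes with at least $e^{nR}$ messages and all codewords of squared norm at most $P'$, used with noise $\mathcal N(0,\frac{N'}nI)$. The supremum, over these codes and all decoders, of the average probability of correct decoding tends to zero as $n\to\infty$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Draw independent uniform unit vectors $u(i,k)$ for $i\in[2M]$ and $k\in[K]$. The squared distance $X_a$ from such a vector to a fixed subspace of dimension $a\ge1$ has the $\mathrm{Beta}(\frac{n-a}2,\frac a2)$ distribution. So for fixed $J$, the determinant $g(J)$ is distributed as a product of independent variables $X_1,\dots,X_{|J|-1}$. For $a<T<n$,
\[
\Ex\,X_a^{-(n-T)/2}=\frac{\Gamma(\frac{T-a}2)\,\Gamma(\frac n2)}{\Gamma(\frac T2)\,\Gamma(\frac{n-a}2)}=O(n^{a/2}).
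\]
If $|J|\le T$ and $J$ involves $t$ messages, Markov's inequality therefore gives
\[
\Pr\big[g(J)<(1-\eta)\lambda^{1-t}\big]\le n^{O(1)}\big((1-\eta)\lambda^{1-t}\big)^{(n-T)/2}\le n^{O(1)}e^{-n\eta/2}e^{-nR(t-1)} .
\]
There are at most $(2M)^t(TK+1)^T$ such sets. Summing over $t\le T$, the expected number of sets that violate the first inequality of \eqref{eq:vol} is at most
\[
n^{O(1)}MK^Te^{-n\eta/2}\le n^{O(1)}Me^{-n\eta/4}.
\]
This is less than $M$ for large $n$. Fix a realization with fewer than $M$ violating sets, delete one message from each, and keep $M$ of the remaining messages. The second inequality of \eqref{eq:vol} follows from \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Let $a_1,\dots,a_K\in\R^K$ be unit vectors. Choose $\kappa\in(0,1)$ with $\omega=(1+\kappa)^2/(1-\kappa)\le1/(1-\xi)$, and put $\Delta=\lceil\kappa^{-2}\rceil$. The first coordinate of a uniform unit vector in $\R^{\Delta m}$, multiplied by $\sqrt{\Delta m}$, converges in law to a standard Gaussian as $m\to\infty$. So there are $m_0$ and $\pi_0>0$ such that, for all $m\ge m_0$, this coordinate is at least $(\kappa m)^{-1/2}$ with probability at least $\pi_0$.

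\emph{Case $m\ge m_0$.} Take $L\ge\Delta+1/\pi_0$. It suffices to find $v$ with $\|v\|^2\le\omega m$ and $\langle a_k,v\rangle\ge1$ for at least $m$ indices $k$. The convex hull of those vectors is then at squared distance at least $1/(\omega m)$ from the origin.

We grow disjoint index sets $A_1,\dots,A_\Delta$, initially empty. Let $H$ be the span of the vectors chosen so far. We maintain mutually orthogonal vectors $v_1,\dots,v_\Delta\in H$, initially zero, with
\[
\|v_j\|^2\le\omega|A_j|,\qquad\langle a_k,v_j\rangle\ge1\quad(k\in A_j).
\]
We are done if some $A_j$ reaches size $m$. Until then $\dim H<\Delta m\le K$. Call an index $k$ \emph{fresh} if the projection of $a_k$ onto $H$ has squared norm less than $\kappa$. A fresh index has not been chosen before. There are three possibilities.
\begin{enumerate}
\item Fewer than $m$ indices are fresh. Then at least $m/\pi_0$ are not. Let $w$ be a uniform unit vector in a space of dimension $\Delta m$ that contains $H$. Each index that is not fresh satisfies $\langle a_k,w\rangle\ge m^{-1/2}$ with probability at least $\pi_0$. So for some $w$ this holds for at least $m$ indices, and $v=\sqrt m\,w$ works.
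\item At least $m$ indices are fresh, and $\langle a_k,v_j\rangle<-\kappa$ for every fresh $k$ and every $j$. Then $v=-(\Delta\kappa)^{-1}\sum_jv_j$ works, because $\|v\|^2\le\omega m/(\Delta\kappa^2)\le\omega m$.
\item Some fresh $k$ and some $j$ satisfy $\langle a_k,v_j\rangle\ge-\kappa$. Let $a^\perp$ be the component of $a_k$ orthogonal to $H$. Add $k$ to $A_j$, and add $(1+\kappa)a^\perp/\|a^\perp\|^2$ to $v_j$. Now $\langle a_k,v_j\rangle\ge1$, and $\|v_j\|^2$ has grown by at most $\omega$. Orthogonality and the inner products with previously chosen vectors are preserved.
\end{enumerate}
The third possibility occurs at most $\Delta m$ times, so the process ends with a suitable $v$.

\emph{Case $m<m_0$.} A family of unit vectors with all pairwise inner products below $-\xi/m$ has at most $1+m/\xi$ members, since its sum has nonnegative squared norm. By Ramsey's theorem, if $K$ is large enough then some $m$ of the $a_k$ have all pairwise inner products at least $-\xi/m$. A convex combination of these, with weights $w_k$, has squared norm at least $\sum_kw_k^2-\xi/m\ge(1-\xi)/m$. Enlarging $L$ covers these finitely many values of $m$.
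\end{proof}

\begin{thebibliography}{99}
\bibitem{HJBJ} F.~Haddadpour, M.~Jafari Siavoshani, M.~Bakshi and S.~Jaggi, ``On AVCs with quadratic constraints,'' arXiv:1301.6345, 2013.
\bibitem{HN} B.~Hughes and P.~Narayan, ``Gaussian arbitrarily varying channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``Capacity of the Gaussian arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{Bla} N.~M.~Blachman, ``On the capacity of a band-limited channel perturbed by statistically dependent interference,'' \emph{IRE Trans. Inf. Theory}, vol.~8, 1962.
\bibitem{Ahl} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
\bibitem{SG} A.~D.~Sarwate and M.~Gastpar, ``Relaxing the Gaussian AVC,'' arXiv:1209.2755, 2012.
\bibitem{GS} V.~Guruswami and A.~Smith, ``Explicit capacity-achieving codes for worst-case additive errors,'' arXiv:0912.0965, 2009.
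\bibitem{DJLS} B.~K.~Dey, S.~Jaggi, M.~Langberg and A.~D.~Sarwate, ``The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels,'' arXiv:1602.02384, 2016.
\bibitem{HK} F.~Hosseinigoki and O.~Kosut, ``List-decoding capacity of the Gaussian arbitrarily-varying channel,'' \emph{Entropy}, vol.~21, 2019.
\bibitem{PS} U.~Pereg and Y.~Steinberg, ``The arbitrarily varying channel with colored Gaussian noise,'' arXiv:1901.00929, 2019.
\bibitem{ZVJS} Y.~Zhang, S.~Vatedka, S.~Jaggi and A.~D.~Sarwate, ``Quadratically constrained myopic adversarial channels,'' arXiv:1801.05951, 2018.
\bibitem{KK} O.~Kosut and J.~Kliewer, ``Finite blocklength and dispersion bounds for the arbitrarily-varying channel,'' arXiv:1801.03594, 2018.
\bibitem{Sar} A.~D.~Sarwate, ``An AVC perspective on correlated jamming,'' in \emph{Proc. SPCOM}, 2012.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``On the capacity of the arbitrarily varying channel for maximum probability of error,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, 1981.
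\bibitem{PSW} F.~Pernice, O.~Sprumont and M.~Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' arXiv:2410.20020, 2024.
\bibitem{KH} D.~Kougang-Yombi and J.~H\k{a}z{\l}a, ``Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance,'' arXiv:2604.02994, 2026.
\bibitem{MB} D.~W.~Matula and L.~L.~Beck, ``Smallest-last ordering and clustering and graph coloring algorithms,'' \emph{J. ACM}, vol.~30, 1983.
\bibitem{BF} N.~M.~Blachman and L.~Few, ``Multiple packing of spherical caps,'' \emph{Mathematika}, vol.~10, 1963.
\bibitem{ABP} N.~Alon, B.~Bukh and Y.~Polyanskiy, ``List-decodable zero-rate codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{Sha} C.~E.~Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
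\end{thebibliography}

\end{document}
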